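# The Logarithm as a Jacobian: A Short Proof of the α-Stable Limit of Wide Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Miñoza showed that a wide single-layer Fourier Neural Operator with power-law weights converges, under the normalization $(n\log n)^{-1/\alpha}$, to an α-stable field with independent modes. That proof finds the joint tail of a vector of products and then invokes a multivariate stable central limit theorem. This work proves the theorem by a change of variables. The lifting weight is written as its quantile at level $n^{-s}$, the Jacobian supplies the factor $\log n$, and dominated convergence gives the limiting characteristic function. The only other limit theorem needed is Lévy's continuity theorem. The limit is an explicit finite sum of independent stable variables, which displays the mode independence, the spectral measure, and the Gaussian boundary. The same computation gives the sequential limit at every depth.

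## 1 INTRODUCTION

Each channel of a Fourier Neural Operator (FNO) multiplies the input by a lifting weight, applies an activation, and multiplies each retained mode by a spectral weight. Suppose both kinds of weight have tails of index $\alpha\in(0,2)$. Theorem 1 of Miñoza (n.d.) states that the sum of $n$ channels, divided by $(n\log n)^{1/\alpha}$, tends to a symmetric α-stable field. The modes of the limit are independent, although they share their lifting weights.

The original proof has four tail lemmas. They treat the activated input, a product of two heavy-tailed variables, the joint exceedance of two modes, and the angular measure inside a mode. A multivariate domain-of-attraction theorem and an independence criterion for stable vectors complete it.

The usual characteristic-function argument is shorter, but it produces the α-th moment of the activated lifting weight, which is infinite here. This moment diverges because every scale of the weight contributes equally. The remedy is to integrate over the scale. In the variable $s$, where $n^{-s}$ is the tail probability of the weight, the integrand tends to a constant on $(0,1)$ and to zero on $(1,\infty)$.

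**Contributions.** (i) A proof of the single-layer theorem under its original hypotheses, with no product tail, joint-exceedance estimate, truncation, law of large numbers, or stable central limit theorem (Theorem 1). (ii) A formula for the limit, from which the theorem's Gaussian clause follows directly (Corollary 1). (iii) The depth limit from the same two lemmas, with a corrected criterion for mode coupling (Theorem 2). The whole proof of Theorem 1 is Appendix A.1.

## 2 SETUP

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $H=L^2(\mathbb T;\mathbb R)$, with norm $\|\cdot\|$ and coefficients $\hat g(k)=\frac1{2\pi}\int g(x)e^{-\mathrm ikx}dx$. Let $V$ be the space of real trigonometric polynomials of degree at most $K$. The coordinates $(\hat w(0),\dots,\hat w(K))\in\mathbb R\times\mathbb C^K$ give $V$ a Euclidean product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Mode $k$ has real dimension $d_k$, with $d_0=1$ and $d_k=2$ for $k\ge1$.

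Fix an input $u\in H$. For $n\ge2$ put $b_n=(n\log n)^{1/\alpha}$. The output $f_n\in V$ of the width-$n$ layer is defined by

$$\hat f_n(k)=\frac1{b_n}\sum_{i=1}^n R_{i,k}\,\widehat{\phi(a_iu)}(k),\qquad 0\le k\le K. \tag{1}$$

A real random variable $X$ has *tail constant* $c\in(0,\infty)$ if it is symmetric and $t^\alpha\,\mathbb P(|X|>t)\to c$ as $t\to\infty$.

**Assumption 1 (weights).** The channels are i.i.d., and all real weights within a channel are independent. The weight $a_i$ has tail constant $c_a$. The weight $R_{i,0}$ is real with tail constant $c_0$. For $k\ge1$, both $\operatorname{Re}R_{i,k}$ and $\operatorname{Im}R_{i,k}$ have tail constant $c_k$.

**Assumption 2 (activation).** The function $\phi$ is continuous, and $\phi-\bar\phi$ is bounded for some $\bar\phi(z)=\beta_+\max(z,0)+\beta_-\min(z,0)$.

Miñoza takes all $c_k$ equal to one constant $c_R$, and takes the GELU $\phi(z)=z\Phi(z)$, with $\Phi$ the normal distribution function. Assumption 2 then holds with $\bar\phi(z)=\max(z,0)$, because $|z|\Phi(-|z|)$ is bounded. Set

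$$g_\pm=\bar\phi(\pm u),\qquad \gamma_\pm(k)=\hat g_\pm(k),\qquad \kappa_\alpha=\int_0^\infty\big(1-\cos(r^{-1/\alpha})\big)\,dr,\qquad \lambda_k=\tfrac12\kappa_\alpha c_ac_k .$$

A *standard stable* variable has characteristic function $e^{-|t|^\alpha}$. The field *generated* by a finite list $w_1,\dots,w_M\in V$ is $\sum_m Z_mw_m$, with independent standard stable $Z_m$. Its characteristic function at $\theta\in V$ is

$$\exp\Big(-\sum_m|\langle\theta,w_m\rangle|^\alpha\Big)=\exp\Big(-\int|\langle\theta,\omega\rangle|^\alpha\,\Gamma(d\omega)\Big),\qquad \Gamma=\sum_{w_m\ne0}\frac{|w_m|^\alpha}2\big(\delta_{w_m/|w_m|}+\delta_{-w_m/|w_m|}\big). \tag{2}$$

It is therefore symmetric α-stable, with *symbol* $(\alpha,\Gamma)$. The spectral measure $\Gamma$ is *diagonal* if each of its atoms lies in a single mode.

## 3 THE INITIALIZATION PRIOR AS A FINITE STABLE SUM

Theorem 1 and Corollary 1 together are Miñoza's Theorem 1, with explicit constants.

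**Theorem 1 (single-layer limit).** *Under Assumptions 1 and 2, $f_n$ converges in distribution in $L^2(\mathbb T)$ to the field $f$ with*

$$\hat f(k)=\lambda_k^{1/\alpha}\big(S_k^+\gamma_+(k)+S_k^-\gamma_-(k)\big),\qquad 0\le k\le K. \tag{3}$$

*Here $S_0^\pm$ and the real and imaginary parts of $S_k^\pm$, $k\ge1$, are independent standard stable variables. The field is symmetric α-stable and its modes $0,\dots,K$ are independent. Its spectral measure is (2) for the single-mode vectors with coefficients $\lambda_k^{1/\alpha}\gamma_\pm(k)$ and, when $k\ge1$, $\mathrm i\lambda_k^{1/\alpha}\gamma_\pm(k)$. The mode scales are*

$$\sigma_k^\alpha=\int|\hat\omega(k)|^\alpha\,\Gamma(d\omega)=d_k\lambda_k\big(|\gamma_+(k)|^\alpha+|\gamma_-(k)|^\alpha\big).$$

*In particular the input affects $\Gamma$ and not the index $\alpha$.*

The proof averages over the spectral weights first and then integrates over the quantile level $n^{-s}$ of the lifting weight. For $s<1$ that weight is much smaller than $b_n$. The characteristic functions of the spectral weights are then evaluated near zero, where their contributions add. This additivity is the independence of the modes. The levels $s>1$ are too rare to contribute.

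For the Gaussian comparison, take $a\sim N(0,v_a)$, centered Gaussian spectral weights with $\mathbb E|R_k|^2=v_k$, circular for $k\ge1$, and normalization $n^{-1/2}$. The process of de Souza et al. (2025) for this layer, evaluated at $u$, is the centered Gaussian field with covariance

$$\sum_{|k|\le K}q_{|k|}\,e^{\mathrm ik(x-y)},\qquad q_k=v_k\,\mathbb E\big|\widehat{\phi(au)}(k)\big|^2. \tag{4}$$

**Corollary 1 (Gaussian boundary).** *Let $\alpha\to2$ with $\lambda_k\to\lambda_k^*\in(0,\infty)$. Then $f$ converges in distribution to a centered Gaussian field with independent modes. Its covariance has the form (4), with $q_k$ replaced by*

$$q_k^*=2d_k\lambda_k^*\big(|\gamma_+(k)|^2+|\gamma_-(k)|^2\big).$$

*For the piecewise-linear activations $\phi=\bar\phi$, and weight scales matched by $v_av_k=4d_k\lambda_k^*$, the two fields have the same law for every input.*

A further block maps channel fields $z_1,\dots,z_n$ to the field with coefficients

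$$\frac1{b_n}\sum_{i=1}^n(R_{i,k}+\eta_i)\,\widehat{\phi(z_i)}(k),\qquad 0\le k\le K. \tag{5}$$

Its spectral weights are fresh and satisfy Assumption 1. Its skip weights $\eta_i$ either vanish or are i.i.d. with a tail constant, independently of everything else. A depth-$L$ network is the layer (1) followed by $L-1$ blocks, with independent spectral and skip weights for each output channel.

**Theorem 2 (depth limit).** *Let the widths tend to infinity one at a time, starting from the first layer.*

*(a) The output converges in distribution to a symmetric α-stable field with a finite atomic spectral measure $\Gamma_L$, given by the recursion (9). The same limit holds along sufficiently fast width paths.*

*(b) Suppose $\bar\phi(z)=\max(z,0)$, $K\ge1$, $L\ge2$, and $(\gamma_+(k),\gamma_-(k))\ne(0,0)$ for $1\le k\le K$. Then $\Gamma_L$ is diagonal if and only if the last skip vanishes. If that skip is present, then for each $1\le k\le K$ some atom loads exactly the modes $\{0,k,2k,4k,6k,\dots\}\cap[0,K]$, and any two of these modes are dependent. Successive skips spread an atom of mode $k$ over nested sets of multiples of $k$.*

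## 4 SCOPE AND LIMITATIONS

Two phrases of the original Gaussian clause need a precise reading. First, the limit $\alpha\to2$ needs convergent scales $\lambda_k$, since $\kappa_\alpha\to\infty$. This is the convergence of spectral measures used in Miñoza's Corollary 1. The angular masses computed in that paper belong to the Lévy measure, and the measure in (2) is $\kappa_\alpha$ times as large. Second, "piecewise linear" must mean that the two slopes determine the activation, as for ReLU and leaky ReLU. The activation $\max(z-1,0)$ has the same stable limit as ReLU and a different Gaussian covariance.

Miñoza's depth theorem says that $\Gamma_L$ is diagonal if and only if *every* skip vanishes. This agrees with Theorem 2 when $L=2$, and when all blocks or none have a skip. It fails when an earlier block has a skip and the last one does not. Theorem 2 assumes nondegeneracy of the input only. The simultaneous width limit, left open by Miñoza, is not settled here.

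## 5 RELATED WORK

The limit theorems and the coupling of harmonics through the skip are due to Miñoza. For fully connected networks, Favaro et al. (2022) found the $n\log n$ normalization for ReLU and exactly stable weights. Bordino et al. (2023) treated more activations, for stable weights and scalar output, using the product tails of Cline (1986) and a generalized central limit theorem. Miñoza's Lemma 5 gives another route for exactly stable weights, through conditioning and a truncated weak law with infinite mean.

The closest method is that of Jung et al. (2023). They average over the outer weights, insert the expansion of Pitman (1968), and apply dominated convergence. The present proof borrows this outline. Their limit is expressed through a finite α-th moment of the activation, and Lemma 2 replaces that step when the moment diverges. The expansion in Lemma 1 is a special case of Pitman's, reproved for completeness.

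Quantile functions are a classical tool for stable limits (Simons and Stout, 1978). Independent stable limits for products with a common factor go back to Davis and Resnick (1986). Kifer and Varadhan (2016) treat vectors of monomials in heavy-tailed variables, and a rescaled logarithmic variable occurs within their truncated estimate of a product tail. What is added here is the substitution $p=n^{-s}$ made directly in the characteristic function, which removes the need for those tail estimates.

## 6 CONCLUSION

The logarithm in the normalization is the Jacobian of $p=n^{-s}$. After this substitution, the width limit of a heavy-tailed FNO layer follows from dominated convergence, and its structure can be read from formula (3).

# Supplementary Materials

## A PROOFS

Appendix A.1 proves Theorem 1 and uses no cited result on heavy tails. Appendix A.2 proves Corollary 1. Appendix A.3 proves Theorem 2, using two textbook facts about stable laws that are stated there.

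**Standing notation.** The letter $C$ denotes a finite constant that may change between lines. Define bounded linear maps $P_j:H\to V$, $|j|\le K$, by

$$P_0g=\hat g(0),\qquad P_kg=2\operatorname{Re}\big(\hat g(k)e^{\mathrm ikx}\big),\qquad P_{-k}g=2\operatorname{Re}\big(\mathrm i\,\hat g(k)e^{\mathrm ikx}\big)\qquad(k\ge1).$$

Write $R_{i,0}=\xi_{i,0}$ and $R_{i,k}=\xi_{i,k}+\mathrm i\,\xi_{i,-k}$, and set $c_{-k}=c_k$, $\lambda_{-k}=\lambda_k$. Then (1) reads

$$f_n=b_n^{-1}\sum_{i=1}^n\sum_j\xi_{i,j}\,P_j\phi(a_iu).$$

### A.1 Proof of Theorem 1

**Lemma 1 (one weight).** *Let $X$ have tail constant $c$, and let $Q(p)=\inf\{t\ge0:\mathbb P(|X|>t)\le p\}$ for $0<p<1$.*

*(a) $X$ has the law of $\varepsilon Q(U)$, with $U$ uniform on $(0,1)$ and $\varepsilon$ an independent fair sign. The function $pQ(p)^\alpha$ is bounded and tends to $c$ as $p\to0$.*

*(b) $\mathbb Ee^{\mathrm itX}=1-\kappa_\alpha c|t|^\alpha+o(|t|^\alpha)$ as $t\to0$.*

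*Proof.* (a) For $t\ge0$, $Q(p)>t$ holds exactly when $\mathbb P(|X|>t)>p$. With symmetry, this gives the law. At $t=(c'/p)^{1/\alpha}$ one has $\mathbb P(|X|>t)/p\to c/c'$ as $p\to0$. So for small $p$ the inequality $pQ(p)^\alpha>c'$ holds if $c'<c$ and fails if $c'>c$. This gives the limit, and boundedness follows because $Q$ is nonincreasing.

(b) By symmetry take $t>0$. The substitution $p=t^\alpha r$ gives

$$\frac{1-\mathbb Ee^{\mathrm itX}}{t^\alpha}=\int_0^{t^{-\alpha}}\big(1-\cos(tQ(t^\alpha r))\big)\,dr\;\longrightarrow\;\int_0^\infty\big(1-\cos((c/r)^{1/\alpha})\big)\,dr=\kappa_\alpha c .$$

By (a) the integrand converges pointwise and is at most $\min(2,Cr^{-2/\alpha})$, which is integrable since $\alpha<2$. ∎

Fix $\theta\in V$, let $\chi_j$ be the characteristic function of $\xi_{1,j}$, and define on $H$

$$D(g)=1-\prod_j\chi_j\big(\langle\theta,P_jg\rangle\big),\qquad \Psi(g)=\kappa_\alpha\sum_jc_j\,|\langle\theta,P_jg\rangle|^\alpha .$$

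Multiplying the finitely many expansions from Lemma 1(b) gives the first relation below. Together with $|D|\le2$, it implies the second:

$$D(g)=\Psi(g)+o(\|g\|^\alpha)\ \text{ as }\|g\|\to0,\qquad |D(g)|\le\min(2,C\|g\|^\alpha)\ \text{ for all }g. \tag{6}$$

**Lemma 2 (the logarithm as a Jacobian).** *Let $h:(0,1)\to H$ be measurable and bounded, with $h(p)\to h_0$ as $p\to0$. Then*

$$I_n(h):=n\int_0^1D\Big(\frac{h(p)}{p^{1/\alpha}b_n}\Big)\,dp\;\longrightarrow\;\Psi(h_0).$$

*Moreover $\sup_n|I_n(h)|$ has a finite bound that depends on $h$ only through a bound on $\|h\|$.*

*Proof.* Substitute $p=n^{-s}$ and write $\tau=(n^{1-s}\log n)^{-1/\alpha}$. Then $p^{1/\alpha}b_n=1/\tau$ and $n\,|dp|=\tau^{-\alpha}ds$, so

$$I_n(h)=\int_0^\infty\tau^{-\alpha}D\big(\tau\,h(n^{-s})\big)\,ds .$$

For $0<s<1$ one has $\tau\to0$ and $h(n^{-s})\to h_0$, so the integrand tends to $\Psi(h_0)$ by (6). For $s>1$ one has $\tau\to\infty$, so it tends to $0$. By (6) its modulus is at most a constant $C$ for all $s$. For $s\ge2$ it is also at most $2n^{1-s}\log n\le2n^{2-s}\le2^{3-s}$. These bounds give the second claim, and dominated convergence gives the limit $\int_0^1\Psi(h_0)\,ds$. ∎

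**Assembly.** The channels are i.i.d., so averaging over the spectral weights gives

$$\mathbb Ee^{\mathrm i\langle\theta,f_n\rangle}=\Big(1-\mathbb ED\big(\phi(a_1u)/b_n\big)\Big)^n. \tag{7}$$

Let $Q$ be the quantile function of Lemma 1 for $a_1$. By Assumption 2,

$$h_\pm(p):=p^{1/\alpha}\phi\big(\pm Q(p)u\big)=p^{1/\alpha}Q(p)\,g_\pm+O(p^{1/\alpha})\quad\text{in }H.$$

By Lemma 1(a), $h_\pm$ is bounded and tends to $c_a^{1/\alpha}g_\pm$. Lemma 2 now gives

$$n\,\mathbb ED\big(\phi(a_1u)/b_n\big)=\frac{I_n(h_+)+I_n(h_-)}2\;\longrightarrow\;\frac{c_a}2\big(\Psi(g_+)+\Psi(g_-)\big)=\sum_{j,\pm}\lambda_j\,|\langle\theta,P_jg_\pm\rangle|^\alpha .$$

Hence (7) tends to the characteristic function (2) of the field generated by

$$W_1=\big(\lambda_j^{1/\alpha}P_jg_\pm\big)_{j,\pm}. \tag{8}$$

This field is (3). Lévy's continuity theorem gives convergence in the finite-dimensional space $V$, and so in $L^2(\mathbb T)$. Different modes in (3) use disjoint sets of independent variables, so they are independent. Inserting (8) in (2) gives $\Gamma$ and the scales $\sigma_k^\alpha$. ∎

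### A.2 Proof of Corollary 1

Since $e^{-|t|^\alpha}\to e^{-t^2}$, the finitely many real stable variables in (3) converge jointly to independent $N(0,2)$ variables. The coefficients $\lambda_k^{1/\alpha}$ converge too. So $f$ converges to a centered Gaussian field with independent modes. In that limit $\mathbb E|S_k^\pm|^2=2d_k$, and $\mathbb E(S_k^\pm)^2=0$ for $k\ge1$. The covariance is therefore $\sum_{|k|\le K}q^*_{|k|}e^{\mathrm ik(x-y)}$.

The covariance of de Souza et al. (2025, §3.1) is the integral of the kernel covariance against $\mathbb E[\phi(au(x'))\phi(au(y'))]$. For the layer (1) the kernel covariance is $\sum_{|k|\le K}v_{|k|}e^{\mathrm ik((x-x')-(y-y'))}$ and the measure is $dx'\,dy'/(2\pi)^2$. This gives (4).

If $\phi=\bar\phi$, then $\phi(au)$ equals $|a|g_+$ for $a>0$ and $|a|g_-$ for $a<0$. Thus

$$q_k=\tfrac12v_av_k\big(|\gamma_+(k)|^2+|\gamma_-(k)|^2\big),$$

which equals $q_k^*$ when $v_av_k=4d_k\lambda_k^*$. ∎

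When all real spectral weights have one law, as in Miñoza's model, $v_k=d_kv_0$ and the matching is the single condition $v_av_0=4\lambda_0^*$.

### A.3 Proof of Theorem 2

Two facts are taken from Samorodnitsky and Taqqu (1994). For $\alpha<2$, a standard stable variable has a tail constant (Property 1.2.15), which equals $1/\kappa_\alpha$ by Lemma 1(b). For $\alpha<2$, the law of a symmetric α-stable vector determines its symmetric spectral measure (Theorem 2.4.3).

**One block.** A skip is one more index $j=*$. Its weight is $\xi_{i,*}=\eta_i$, with tail constant $c_*$, and $P_*$ is the Fourier projection of $H$ onto $V$. Relation (6) and Lemma 2 hold for any finite family of bounded linear maps, so they still apply.

Let the inputs of (5) be independent copies of the field $z=\sum_mZ_mw_m$ generated by a list $W_\ell$. Write $Z_m=\varepsilon_mQ(U_m)$ as in Lemma 1, and split according to which $U_m$ is smallest. Since $D(0)=0$, Fubini's theorem gives

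$$n\,\mathbb ED\big(\phi(z)/b_n\big)=\frac12\sum_{m,\pm}\mathbb E\,I_n(h_{m,\pm}),$$

where

$$h_{m,\pm}(p)=p^{1/\alpha}\,\phi\Big(\pm Q(p)w_m+\sum_{l\ne m}Z_lw_l\Big)\,\mathbf 1\{U_l>p\text{ for all }l\ne m\}.$$

On the indicated event $|Z_l|\le Q(p)$, so $h_{m,\pm}$ has a deterministic bound. As $p\to0$, almost surely the indicator tends to one and $p^{1/\alpha}Z_l\to0$. Since $\bar\phi$ is Lipschitz and positively homogeneous, Assumption 2 gives $h_{m,\pm}(p)\to\kappa_\alpha^{-1/\alpha}\bar\phi(\pm w_m)$. By Lemma 2 and bounded convergence, the sum tends to $(2\kappa_\alpha)^{-1}\sum_{m,\pm}\Psi(\bar\phi(\pm w_m))$. As in (7), the block output converges to the field generated by

$$W_{\ell+1}=\Big((c_j/2)^{1/\alpha}\,P_j\bar\phi(\pm w)\Big)_{w\in W_\ell,\ j,\ \pm}. \tag{9}$$

**Part (a).** Test finitely many output channels of a layer against $\theta_1,\dots,\theta_N$. The product in $D$ then runs over channels as well, and $\Psi$ is the sum of their separate exponents. So the same proofs show that these channels converge jointly to independent copies of the limit. For fixed later widths and weights, the network output is a continuous function of these channels. By the continuous mapping theorem and induction, the sequential limit is the field generated by $W_L$.

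Now fix a metric for weak convergence and call the widths $n_1,\dots,n_L$. For each $\ell<L$ choose a threshold $N_\ell(n_{\ell+1},\dots,n_L)$ beyond which the $\ell$-th limit has error at most $1/n_L$. By the triangle inequality, convergence holds along every path with $n_\ell\ge N_\ell$ and $n_L\to\infty$.

**Part (b).** Write $w_\pm=\max(\pm w,0)$, so that $w_+-w_-=w$. Every list $W_\ell$ contains a nonzero sinusoid of each frequency $1\le k\le K$. For $W_1$ this is the hypothesis. If $w$ is such a sinusoid, then $P_kw_+-P_kw_-=w$, so the property passes to the next list.

If the last skip vanishes, every member of $W_L$ lies in a single mode, and $\Gamma_L$ is diagonal. Otherwise $W_L$ contains a nonzero multiple of $P_*\max(\cos(kx+\psi),0)$ for each $k$ and some phase $\psi$. The classical series

$$\max(\cos y,0)=\frac1\pi+\frac12\cos y+\frac2\pi\sum_{r\ge1}\frac{(-1)^{r+1}}{4r^2-1}\cos 2ry$$

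shows that this vector loads exactly the stated modes. They include $0$ and $k$, so $\Gamma_L$ is not diagonal.

If two of these modes $k',k''$ were independent, the pair would also be generated by the vectors $(\hat w(k'),0)$ and $(0,\hat w(k''))$, $w\in W_L$. By uniqueness, its spectral measure would then have no atom loading both modes, a contradiction.

Finally, by (9) every member of $W_L$ descends from a single-mode vector through zero or more steps $w\mapsto P_*w_\pm$, up to positive factors. These steps preserve constancy and preserve the period $2\pi/k$, so the descendants of a vector of mode $k$ load only multiples of $k$. Since $P_*w_+-P_*w_-=w$, each mode loaded in one generation is loaded in the next. The harmonic sets are therefore nested. ∎
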